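\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\B}[1]{[\![#1]\!]}
\newcommand{\HB}{\hfill$\boxtimes$}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\err}{\mathit{error}}
\newcommand{\fal}{\mathit{fail}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Soundness Proof for Formulas as Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Bezem showed how to execute a first-order formula over an
arbitrary interpretation. Their main theorem says that every computed
valuation satisfies the formula, and that a computation in which all
branches fail refutes its satisfiability under the initial valuation.
We give a short proof of this theorem. It rests on one observation
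about a single computation step: solutions pass up the computation
tree, and solvability passes down. An induction hypothesis on formulas
is needed only to justify the tests made for negation and implication.
Restricted completeness, which concerns the computations that succeed
or fail, follows at once.
\end{abstract}

\section{Introduction}

\subsection{Logic Programming and Soundness}

A declarative program can be run, and it can be read as a logical
statement. A soundness theorem connects the two, and any verification
that relies on the logical reading depends on it. For logic programs
with negation as failure, the classical theorem of this kind is that of
\citet{Cla78}.

\subsection{Soundness of Formulas as Programs}

In the approach of \citet{AB99} the programs are first-order formulas
over a fixed interpretation. Conjuncts are executed from left to right,
a disjunction creates a choice, and an equation may act as an
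assignment. The result is a finite tree, each branch of which ends in a
valuation, a failure or an error. Their Soundness Theorem states that
each of these valuations satisfies the formula, and that if all
branches fail, then no extension of the initial valuation does.

The original proof carries these two assertions through the seven
clauses that define the tree. Later proofs, for more general semantics,
use a stronger induction hypothesis \citep{Apt00} or a second induction
\citep{AV02,Ver03}. We show that the clauses can be checked without any
induction, and without asking how the computation ends.

\subsection{Idea of the Proof}

A node of the tree consists of a formula and a valuation. Call an
assignment of values to \emph{all} variables a solution of the node if
it extends the valuation and satisfies the formula. As an example, run
\[
\exists y\,\bigl(y=2\wedge(x=y\vee x=y+1)\bigr)\wedge\neg(x=2)
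\]
over the natural numbers, starting from the empty valuation. The
solutions of the root are the assignments with $x=3$. The first step
drops the quantifier. This loses some solutions but not all: those with
$y=2$ remain. No later step loses or adds a solution. Executing $y=2$
only moves this equation from the formula into the valuation. The
disjunction distributes the solutions over two sons. The left son
receives none, and its branch fails. The right son receives all of
them, and its branch ends in $\{y/2,x/3\}$.

The general case is the same. Soundness of success is obtained by
walking up a branch, and soundness of failure by walking down one. This
style of argument is familiar from semantic tableaux and from logic
programming. Our contribution is to show how little is left to prove
once it is applied to this mechanism.

\subsection{Plan and Rationale of the Paper}

Section~\ref{sec:mech} recalls the mechanism and
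Section~\ref{sec:sound} states the results. The whole soundness proof
consists of Lemma~\ref{lem:step} and the three paragraphs of the
Appendix, Subsection~\ref{app:sound}. It uses no earlier result about
the mechanism. Section~\ref{sec:ext} adapts it to the language
extensions proposed by Apt and Bezem, and Section~\ref{sec:rel}
compares it with other proofs. The Appendix also treats their relaxed
rules for negation and implication.

\section{Computation Mechanism}\label{sec:mech}

The mechanism described in this section is that of \citet{AB99}. Fix a
first-order language with equality and an interpretation of it with a
non-empty domain $D$.

\begin{definition}[valuation, state]\upshape
A \emph{valuation} is a map from a finite set of variables to $D$,
written as a set of pairs $x/d$. A \emph{state} is a map from the set
of all variables to $D$. Satisfaction of a formula in a state has its
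usual meaning.

Let $\alpha$ be a valuation. A term or formula is
\emph{$\alpha$-closed} if its free variables lie in $\dom\alpha$. It
then has the same value in all states extending $\alpha$. For a term
$t$ this value is written $t^\alpha$. An \emph{$\alpha$-assignment} is
an equation $x=t$ or $t=x$, where $x$ is a variable outside
$\dom\alpha$ and $t$ is $\alpha$-closed. \HB
\end{definition}

We write $\phi^\alpha$ for $\phi$ with the values given by $\alpha$
filled in for its free variables, and $\forall(\cdot)$,
$\exists(\cdot)$ for the universal and existential closure. So
$\forall(\phi^\alpha)$ says that every state extending $\alpha$
satisfies $\phi$, and $\exists(\phi^\alpha)$ says that some such state
does. We use the notation only through this reading.

\begin{definition}[formulas]\upshape
Formulas are built from atoms and the empty conjunction $\Box$, which
is true, by means of $\wedge,\vee,\to,\neg$ and $\exists$. The
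quantifier $\forall$ abbreviates $\neg\exists\neg$. We treat $\Box$ as
the unit of $\wedge$ and delete it from conjunctions. Every formula
other than $\Box$ is then read as $H\wedge\psi$, with \emph{first
conjunct} $H$, where $\psi$ is $\Box$ if the formula is not a
conjunction. The \emph{size} of a formula is the number of occurrences
in it of atoms and of $\vee,\to,\neg,\exists$. \HB
\end{definition}

\begin{definition}[computation tree]\label{def:tree}\upshape
The internal nodes of a computation tree are labelled by pairs of a
formula and a valuation. A leaf is labelled by $\fal$, by $\err$, or by
a valuation, in which case it is a \emph{success leaf}. A tree is
\emph{successful} if it has a success leaf, \emph{failed} if all its
leaves are $\fal$, and \emph{determined} if it is successful or failed.

The tree $\B{\phi}_\alpha$ has the root $(\phi,\alpha)$. The sons of
any internal node with valuation $\alpha$ are given by the table below,
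in which $A$ is an atom. The \emph{test} of $\chi$ under $\alpha$
answers \emph{true} if $\chi$ is $\alpha$-closed and $\B{\chi}_\alpha$
is successful. It answers \emph{false} if $\chi$ is $\alpha$-closed and
$\B{\chi}_\alpha$ is failed. Otherwise it gives no answer.
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
\hline
 & formula & condition & sons\\
\hline
1  & $\Box$ & & the leaf $\alpha$\\
2a & $A\wedge\psi$ & $A$ is $\alpha$-closed and true & $(\psi,\alpha)$\\
2b & & $A$ is $\alpha$-closed and false & $\fal$\\
2c & & $A$ is an $\alpha$-assignment & $(\psi,\alpha\cup\{x/t^\alpha\})$\\
   & & \quad $x=t$ or $t=x$ & \\
3  & $(\phi_1\vee\phi_2)\wedge\psi$ & &
     $(\phi_1\wedge\psi,\alpha)$, $(\phi_2\wedge\psi,\alpha)$\\
4  & $(\phi_1\wedge\phi_2)\wedge\psi$ & &
     $(\phi_1\wedge(\phi_2\wedge\psi),\alpha)$\\
5a & $(\chi\to\phi_1)\wedge\psi$ & test of $\chi$ answers false &
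     $(\psi,\alpha)$\\
5b & & test of $\chi$ answers true & $(\phi_1\wedge\psi,\alpha)$\\
6a & $\neg\chi\wedge\psi$ & test of $\chi$ answers false &
     $(\psi,\alpha)$\\
6b & & test of $\chi$ answers true & $\fal$\\
7  & $(\exists x\,\phi_1)\wedge\psi$ & & $(\phi_1\wedge\psi,\alpha)$\\
\hline
\end{tabular}
\end{center}
In clause 7 the bound variable $x$ is first renamed, if necessary, so
that it occurs neither in $\dom\alpha$ nor in $\psi$. If no clause
applies, the node has an $\err$ leaf as its only son. \HB
\end{definition}

Clause 4 keeps the size of the formula and shortens its first conjunct.
In all other clauses the formulas of the sons, and the tested formula,
have smaller size than the formula of the node. Hence the trees are
well defined and finite. Everything below holds for every choice of
the renamings in clause 7.

\section{Soundness and Completeness}\label{sec:sound}

We begin with the notion from the Introduction and a lemma about a
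single step.

\begin{definition}[solution, correct answer]\upshape
A state \emph{solves} the node $(\phi,\alpha)$ if it extends $\alpha$
and satisfies $\phi$. It solves the success leaf $\alpha$ if it extends
$\alpha$. No state solves $\fal$.

The answer to a test of $\chi$ under $\alpha$ is \emph{correct} if it
is the truth value of $\chi$ in every state extending $\alpha$. \HB
\end{definition}

\begin{lemma}\label{lem:step}
Let $N$ be an internal node with no $\err$ son. If a test is made at
$N$, assume that its answer is correct. Then
\begin{enumerate}
\item[\upshape(a)] every solution of a son of $N$ is a solution of $N$;
\item[\upshape(b)] if $N$ has a solution, then so does one of its sons.
\end{enumerate}
\end{lemma}

\Proof
Let $\alpha$ be the valuation of $N$. Every solution of $N$ or of a son
extends $\alpha$, so consider a state $\sigma$ extending $\alpha$.

In clauses 1--6, $\sigma$ solves $N$ if and only if it solves a son.
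For clause 1 this is the definition, and for clauses 3 and 4 it is
distributivity and associativity. Clauses 2a, 2b, 5 and 6 replace $A$
or $\chi$ by its truth value in $\sigma$ and simplify by the truth
tables. In clause 2c, $\sigma$ satisfies $A$ exactly when
$\sigma(x)=t^\alpha$, that is, when it extends
$\alpha\cup\{x/t^\alpha\}$.

In clause 7, (a) holds because $\phi_1$ implies $\exists x\,\phi_1$.
For (b), let $\sigma$ solve $N$ and change its value at $x$ to a
witness for $\exists x\,\phi_1$. The new state satisfies $\phi_1$. It
still extends $\alpha$ and satisfies $\psi$, as $x$ occurs in neither.
\HB

\medskip
The two theorems of \citet{AB99} are as follows.

\begin{theorem}[Soundness]\label{thm:sound}
The following hold for all formulas $\phi$ and valuations $\alpha$.
\begin{enumerate}
\item[\upshape(i)] Every success leaf $\alpha'$ of $\B{\phi}_\alpha$
extends $\alpha$ and makes $\forall(\phi^{\alpha'})$ true.
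Consequently, $\exists(\phi^\alpha)$ is true when $\B{\phi}_\alpha$ is
successful.
\item[\upshape(ii)] $\exists(\phi^\alpha)$ is false when
$\B{\phi}_\alpha$ is failed.
\end{enumerate}
\end{theorem}

\Proof Given in the Appendix, Subsection~\ref{app:sound}. \HB

\begin{theorem}[Restricted Completeness]\label{thm:compl}
A determined tree $\B{\phi}_\alpha$ is successful if
$\exists(\phi^\alpha)$ is true, and failed if $\exists(\phi^\alpha)$ is
false.
\end{theorem}

\Proof Given in the Appendix, Subsection~\ref{app:compl}. \HB

\section{Extensions}\label{sec:ext}

Apt and Bezem add four features to the language and leave the
corresponding proofs to the reader. We record what each feature adds to
our argument. The proofs of Theorems~\ref{thm:sound}
and~\ref{thm:compl} do not depend on this section.

\subsection{Non-recursive Procedures}

Relation symbols may be introduced, without recursion, by definitions
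$p(\bar x)\leftrightarrow\psi_p$ that hold in the interpretation. A new
clause replaces a first conjunct $p(\bar t)$ by
$\psi_p\{\bar x/\bar t\}$, avoiding capture of variables. The node and
its son have the same solutions, so Lemma~\ref{lem:step} holds. If the
size of $p(\bar t)$ is taken to be one more than that of $\psi_p$, the
clause decreases size, and the rest of the proof is unchanged.

\subsection{Sorts}

Each sort has a non-empty domain, and valuations and states respect
sorts. The proof is unchanged.

\subsection{Arrays}

We assume that arrays occur only subscripted and are not quantified.
Valuations and states treat each cell $a[\bar d]$ as a variable. A term
$a[\bar t]$ with $\alpha$-closed subscripts refers to the same cell in
all states extending $\alpha$. It is $\alpha$-closed if this cell lies
in $\dom\alpha$, and otherwise it may be assigned to. The argument for
clause 2c applies with the cell in the role of $x$.

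The theorems then hold provided that a formula counts as
$\alpha$-closed only if it has the same truth value in all states
extending $\alpha$. Some such proviso is needed. If
$\exists i\,(i=0\wedge a[i]=1)$ counted as closed under the empty
valuation, its negation would fail despite being satisfiable.

\subsection{Bounded Quantification}

Consider a node with valuation $\alpha$ and formula
$(Qx\in[s..t]\;\phi(x))\wedge\psi$, where $s,t$ are integer terms and
$x$ occurs neither in $\dom\alpha$ nor in $\psi$. Its son is $\err$
unless $s$ and $t$ are $\alpha$-closed. If the range is empty, the son
is $\fal$ for $Q=\exists$ and $(\psi,\alpha)$ for $Q=\forall$, and the
solutions do not change. Otherwise the son is
\[
\bigl((\phi(x)\circ Qy\in[s{+}1..t]\;\phi(y))\wedge\psi,\
\alpha\cup\{x/s^\alpha\}\bigr),
\]
where $y$ is new and $\circ$ is $\vee$ for $\exists$ and $\wedge$ for
$\forall$. Its solutions are the solutions of the node in which $x$ has
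the value $s^\alpha$. Since the node does not constrain $x$,
Lemma~\ref{lem:step} holds.

This clause may increase size, so finiteness needs another argument. We
claim that if the computation from $(\psi,\beta)$, tests included, is
finite for all $\beta\supseteq\alpha$, then so is the computation from
$(H\wedge\psi,\alpha)$. Use induction on the structure of $H$,
disregarding terms and regarding a procedure body as a part of its
call. For a conjunction, apply the hypothesis to the right conjunct and
then to the left one. For a bounded quantifier, add an inner induction
on the length of the range. The other cases follow directly from the
hypothesis, with $\psi=\Box$ for tests. Taking $\psi=\Box$ in the claim
shows that all trees are finite.

In Subsection~\ref{app:sound} one now replaces size by the nesting
depth of $\neg$ and $\to$, counted with procedures unfolded. No clause
increases this depth, and a tested formula has smaller depth than the
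formula of its node.

\section{Relation to Other Approaches}\label{sec:rel}

\subsection{Relation to the Original Proof}

The closest work is the proof of \citet{AB99}, and the logical laws
that justify the individual clauses are the same in both proofs. They
prove (i) and (ii) together, by the lexicographic induction that
defines the tree. Each clause has to transport both assertions from the
subtrees to the root, in the form of closures of partly evaluated
formulas. Assignment, negation and quantification thus each receive one
argument for success and another for failure. An assignment calls for
a computation with substitutions and quantifier prefixes. A quantifier
calls for a case distinction on whether its variable is eventually
assigned.

Lemma~\ref{lem:step} does not look beyond the sons of a node, so these
distinctions do not arise. Six of the seven clauses are instances of
one equivalence, and no substitution is performed. The induction
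hypothesis is used in one place, which serves negation and implication
alike. Their lemma on which variables a computation may assign is not
needed.

\subsection{Relation to Denotational and Dynamic Semantics}

\citet{Apt00} gives a denotational semantics that also allows
non-ground assignments. His induction hypothesis includes that, in the
absence of errors, a formula is equivalent to the disjunction of its
suitably quantified answers. For a conjunction these answers have to be
renamed and composed. \citet{AV02} and \citet{Ver03} add a constraint
store, and handle conjunction by a preservation lemma with its own
induction. Vermeulen's \emph{pointwise equivalence}, a condition that he
imposes on the constraint solver, is the analogue of the equivalence we
check for clauses 1--6. These semantics are more general than
Definition~\ref{def:tree}, and we do not reprove their soundness.

A different route is taken by \citet{vE98}. He shows that the
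mechanism approximates an executable process semantics, which in turn
is faithful to dynamic predicate logic. Our proof needs no intermediate
semantics.

\subsection{Relation to Tableaux and Logic Programming}

The ingredients of our proof are not new. Following satisfiability down
a branch, and choosing a witness at each existential quantifier, is the
standard soundness argument for tableaux \citep{Smu68}. Tableaux were
applied to programming with dynamic first-order logic by \citet{EHN01}.
Comparing a goal with the disjunction of its successors, and justifying
subsidiary trees by induction, goes back to \citet{Cla78}. For the
corresponding theory of constraint logic programs see \citet{JMMS98}.
Computed answers are represented by sets of total assignments in the
semantics of miniKanren of \citet{RVB20}.

\section{Future Work}

\paragraph{Recursive procedures}
With recursion, trees may be infinite and a test may depend on itself.
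Definition~\ref{def:tree} would have to be replaced before the argument
could be applied.

\paragraph{Constraints}
A node with a constraint store has an evident set of solutions. It
would be interesting to know whether a version of Lemma~\ref{lem:step}
can replace the preservation lemma of \citet{AV02}.

\section{Appendix}

\subsection{Proof of the Soundness Theorem~\ref{thm:sound}}
\label{app:sound}

We use induction on the size of $\phi$, for all valuations at once.
Suppose that $\chi$ is tested under $\beta$ at some node of
$\B{\phi}_\alpha$. Size does not increase along a branch, so $\chi$ is
smaller than $\phi$ and the theorem holds for $\B{\chi}_\beta$. If the
answer is false, then by (ii) no state extending $\beta$ satisfies
$\chi$. If the answer is true, then by (i) some such state does, and
hence all do, since $\chi$ is $\beta$-closed. So all answers are
correct, and Lemma~\ref{lem:step} applies to every internal node of
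$\B{\phi}_\alpha$ that has no $\err$ son.

(i) Consider the branch from the root to a success leaf $\alpha'$. No
clause removes a pair from a valuation, so $\alpha'$ extends $\alpha$.
No node on the branch has an $\err$ son, as such a son has no siblings.
Every state extending $\alpha'$ solves the leaf, hence by
Lemma~\ref{lem:step}(a) every node above it, and so satisfies $\phi$.
Thus $\forall(\phi^{\alpha'})$ is true. Such states exist because $D$
is non-empty, so $\exists(\phi^\alpha)$ is true as well.

(ii) A failed tree is finite and has no $\err$ leaf. If its root had a
solution, repeated use of Lemma~\ref{lem:step}(b) would lead to a leaf
with a solution. But every leaf is $\fal$. So the root has no solution,
that is, $\exists(\phi^\alpha)$ is false. \HB

\subsection{Proof of the Restricted Completeness
Theorem~\ref{thm:compl}}\label{app:compl}

The tree is successful or failed. By Theorem~\ref{thm:sound}, truth of
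$\exists(\phi^\alpha)$ excludes the second possibility, and its falsity
excludes the first. \HB

\subsection{More Liberal Negation and Implication}

Apt and Bezem also allow a test of $\chi$ under $\beta$ when $\chi$ is
not $\beta$-closed. The test answers false if $\B{\chi}_\beta$ is
failed. It answers true if $\B{\chi}_\beta$ has a success leaf $\beta'$
that assigns no free variable of $\chi$ outside $\dom\beta$.

Both theorems hold for these tests too. Closedness of $\chi$ was used
only in the first paragraph of Subsection~\ref{app:sound}, for the
answer true. To do without it, take any state extending $\beta$ and
overwrite it with $\beta'$. By (i) the new state satisfies $\chi$. It
agrees with the old state on the free variables of $\chi$, so the old
state satisfies $\chi$ as well.

Finally, they consider rewriting $\phi_1\to\phi_2$ as
$\neg\phi_1\vee\phi_2$, as $\neg\phi_1\vee(\phi_1\wedge\phi_2)$, or as
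$\neg\phi_1\vee\phi_2\vee(\phi_1\wedge\phi_2)$. Each rewriting yields a
logically equivalent formula, so it suffices to apply the theorems to
that formula.

\end{document}
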